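# A Cyclic Algorithm with Nonsummable Errors for the Split Common Fixed Point Problem in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which errors the cyclic algorithm for the split common fixed point problem can tolerate. Consider a consistent problem given by cutters that satisfy the demiclosedness principle. Weak convergence to a solution persists under two conditions: the errors in evaluating the linear operator are square summable, and the errors added to the iterates split into an absolutely summable sequence and the successive differences of a square summable one. In dimension at least two, any prescribed errors that violate these conditions make the iterates unbounded for some such problem. For the multiple-sets split feasibility problem, we show that the sets need only be approximated with square summable accuracy, and that this requirement is sharp.

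## 1 Introduction

Many inverse problems are modelled as convex feasibility problems, in which one seeks a common point of closed convex subsets $C_1,\dots,C_p$ of a real Hilbert space $\mathcal H$. Often further constraints are imposed on the image of this point under a nonzero bounded linear operator $A$ from $\mathcal H$ to a second real Hilbert space $\mathcal K$. This leads to the multiple-sets split feasibility problem (MSSFP) [10]:

$$x^*\in\bigcap_{i=1}^p C_i,\qquad Ax^*\in\bigcap_{j=1}^p Q_j, \tag{1.1}$$

with closed convex sets $Q_j\subset\mathcal K$. The case $p=1$ is the split feasibility problem [9]. Replacing the sets by the fixed point sets of operators $U_i$ on $\mathcal H$ and $T_j$ on $\mathcal K$ gives the split common fixed point problem (SCFP):

$$x^*\in\bigcap_{i=1}^p \operatorname{Fix}(U_i),\qquad Ax^*\in\bigcap_{j=1}^p \operatorname{Fix}(T_j). \tag{1.2}$$

Families of unequal size are covered by adding identity operators.

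Problem (1.2) is due to Censor and Segal [12], who extended Byrne's CQ algorithm [5] to it. Xu [22] studied the cyclic algorithm

$$x_{n+1}=U_{[n]}\big[x_n+\gamma A^*(T_{[n]}-I)Ax_n\big],\qquad 0<\gamma<2/\|A\|^2, \tag{1.3}$$

where $[n]\in\{1,\dots,p\}$ is congruent to $n$ modulo $p$, under the following hypothesis.

**(H)** All $U_i$ and $T_j$ are cutters, all $I-U_i$ and $I-T_j$ are demiclosed at zero, and the solution set $\Omega$ of (1.2) is nonempty.

His main theorem states that $(x_n)$ converges weakly to some $x^*\in\Omega$ and that $P_\Omega x_n\to x^*$. Later work treats demicontractive operators [18, 19], more general iterations [6], and strong or linear convergence under regularity assumptions [7].

An inexact implementation of (1.3) has the form

$$x_{n+1}=U_{[n]}\big[x_n+\gamma A^*(T_{[n]}-I)(Ax_n+c_n)\big]+e_n, \tag{1.4}$$

with errors $c_n\in\mathcal K$ and $e_n\in\mathcal H$. The standard requirement is that errors be absolutely summable. It appears in Rockafellar's work on the proximal point algorithm [16] and in the theory of perturbation resilience [4, 8]. It is also the hypothesis in Combettes' analysis of cutter methods [14], which is the closest predecessor of our work. Perturbed projection methods for (1.1) are studied in [21, 23] under summability conditions on the deviations of the operators, and perturbations bounded in terms of the current residual are studied in [11].

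Absolute summability of $(e_n)$ cannot be weakened if only the norms $\|e_n\|$ are taken into account, as the case $U_i=I$, $T_j=I$ shows. However, it ignores cancellation between the errors. Our purpose is to find the exact condition. We prove that, under (H), both conclusions of Xu's theorem hold for (1.4) whenever

$$\sum_n\|c_n\|^2<\infty,\qquad e_n=a_n+b_{n+1}-b_n\ \text{ with }\ \sum_n\|a_n\|<\infty,\ \ \sum_n\|b_n\|^2<\infty. \tag{1.5}$$

Conversely, let $\dim\mathcal H\ge2$ and let $A,\gamma,p,x_1$ be arbitrary. If the errors are prescribed and violate (1.5), then (1.4) is unbounded for some continuous operators satisfying (H).

For example, let $c_n=0$ and $\|e_n\|=n^{-\alpha}$ with $\alpha>0$. If $\dim\mathcal H\ge2$, convergence for all problems satisfying (H) holds exactly when

- $\alpha>1$, for errors with a fixed direction;
- $\alpha>3/4$, for mutually orthogonal errors;
- $\alpha>1/2$, for errors alternating between two opposite directions.

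Two ideas are borrowed. Comparing the iterates with shifted reference points is familiar from the analysis of error feedback and of random reshuffling [15, 17]. The recursion (2.3), which tests the decomposition in (1.5), is modelled on a balancing rule from online optimization [1]. Necessary and sufficient noise conditions are also known in stochastic approximation [20], in the different setting of vanishing steps and a unique solution.

Section 2 describes the class of errors and gives a convergence lemma. In Section 3 we prove that (1.5) is sufficient and necessary, derive the exponents above, and apply the method to the MSSFP.

## 2 Preliminaries

We use the following notation:

- $\to$ and $\rightharpoonup$ denote norm and weak convergence;
- $\omega_w(x_n)$ is the set of weak cluster points of $(x_n)$;
- $P_C$ is the projection onto a nonempty closed convex set $C$, and $d(\cdot,C)$ is the distance to $C$;
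- $\Pi_v$ is the orthogonal projection onto $v^\perp$, for a unit vector $v$;
- $\ell^1$, $\ell^2$ and $c_0$ are the usual spaces of scalar or vector valued sequences.

For orthonormal vectors $v,v'$ we have

$$I=\Pi_v+(I-\Pi_v)\Pi_{v'}. \tag{2.1}$$

**Definition 2.1.** An operator $T:\mathcal H\to\mathcal H$ with $\operatorname{Fix}(T)\neq\emptyset$ is a *cutter* if

$$\langle x-Tx,\,x-z\rangle\ge\|x-Tx\|^2,\qquad x\in\mathcal H,\ z\in\operatorname{Fix}(T). \tag{2.2}$$

The operator $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

Cutters have closed convex fixed point sets [2], so $\Omega$ is closed and convex under (H). An operator $T$ is *firmly nonexpansive* if $2T-I$ is nonexpansive. Equivalently, $G=I-T$ satisfies $\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2$ for all $x,y$. If such a $T$ has a fixed point, then it is a cutter and $I-T$ is demiclosed at zero. Projections are firmly nonexpansive. See [3, Chapter 4] for these facts.

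**Definition 2.2.** We denote by $\mathcal E$ the set of sequences $(e_n)_{n\ge1}$ in $\mathcal H$ of the form $e_n=a_n+b_{n+1}-b_n$ with $(a_n)\in\ell^1$ and $(b_n)\in\ell^2$.

This is a linear space with $\ell^1\subset\mathcal E\subset\ell^2$. Membership is preserved if finitely many terms are changed, or if a bounded linear operator is applied to every term.

For a finitely supported sequence $u=(u_n)_{n\ge1}$ in $\mathcal H$, put $u_0=0$ and

$$\|u\|_*=\max\Big\{\sup_n\|u_n\|,\ \Big(\sum_{n\ge1}\|u_n-u_{n-1}\|^2\Big)^{1/2}\Big\}.$$

**Proposition 2.3.** *For a sequence $(e_n)$ in $\mathcal H$, the following are equivalent:*

*(i) $(e_n)\in\mathcal E$;*

*(ii) $\sum_n\|f_n\|^2<\infty$, where $f_1=0$ and*

$$f_{n+1}=\frac{2(f_n+e_n)}{1+\sqrt{1+4\|f_n+e_n\|}}; \tag{2.3}$$

*(iii) the sums $\sum_n\langle e_n,u_n\rangle$ are bounded over all finitely supported $u$ with $\|u\|_*\le1$.*

*Proof.* Formula (2.3) gives $(1+\|f_{n+1}\|)f_{n+1}=f_n+e_n$. Hence (ii) implies (i), with $b_n=f_n$ and $a_n=\|f_{n+1}\|f_{n+1}$.

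Assume (i) and put $d_n=f_n-b_n$. With $t=\|f_{n+1}\|$ we have $d_n+a_n=(1+t)d_{n+1}+tb_{n+1}$. Since $\|d_{n+1}\|\ge t-\|b_{n+1}\|$, it follows that

$$\|d_n\|+\|a_n\|\ge\|d_{n+1}\|+t^2-2t\|b_{n+1}\|\ge\|d_{n+1}\|+\tfrac12\|f_{n+1}\|^2-2\|b_{n+1}\|^2.$$

Summation over $n$ gives (ii).

For finitely supported $u$, summation by parts yields

$$\sum_n\langle a_n+b_{n+1}-b_n,u_n\rangle=\sum_n\langle a_n,u_n\rangle+\sum_n\langle b_n,u_{n-1}-u_n\rangle, \tag{2.4}$$

so (i) implies (iii). Conversely, the map $u\mapsto((u_n),(u_{n-1}-u_n))$ is a linear isometry for $\|\cdot\|_*$ into $c_0\times\ell^2$ with the maximum norm. The dual of this product is $\ell^1\times\ell^2$. If (iii) holds, the Hahn–Banach theorem therefore represents $\sum_n\langle e_n,u_n\rangle$ as the right side of (2.4), with $(a_n)\in\ell^1$ and $(b_n)\in\ell^2$. This gives (i). $\square$

We also need a form of the quasi-Fejér argument (cf. [14]).

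**Definition 2.4.** A sequence $(x_n)$ is *almost Fejér monotone* with respect to a nonempty closed convex set $C$ if, for every bounded $B\subset C$, there are numbers $\rho_m\to0$ such that

$$\|x_n-z\|\le\|x_m-z\|+\rho_m,\qquad n\ge m,\ z\in B.$$

**Lemma 2.5.** *Such a sequence is bounded. If also $\omega_w(x_n)\subset C$, then $x_n\rightharpoonup x^*$ for some $x^*\in C$, and $P_Cx_n\to x^*$.*

*Proof.* Taking the upper limit in $n$ and then the lower limit in $m$ shows that $\|x_n-z\|$ has a finite limit for each $z\in C$. If $z,z'\in C$ are weak cluster points, then $\langle x_n,z-z'\rangle$ converges, which forces $z=z'$. This proves the first two assertions.

Let $l=\lim_n\|x_n-x^*\|$ and take $B=\{P_Cx_m:m\ge1\}$. For $n\ge m$,

$$\|x_n-P_Cx_m\|\le\|x_m-P_Cx_m\|+\rho_m\le\|x_m-x^*\|+\rho_m.$$

Squaring and letting $n\to\infty$ gives $l^2+\|x^*-P_Cx_m\|^2\le(\|x_m-x^*\|+\rho_m)^2$. The right side tends to $l^2$ as $m\to\infty$. $\square$

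## 3 Main results

We begin with the estimate behind the convergence results. In what follows, $(\gamma_n)$ lies in a compact subset of $(0,2/\|A\|^2)$ and $(\lambda_n)$ lies in a compact subset of $(0,2)$.

**Lemma 3.1.** *Let $C\subset\mathcal H$ be nonempty, closed and convex, let $(e_n)\in\mathcal E$, and let*

$$y_n=x_n-\gamma_nA^*r_n,\qquad x_{n+1}=y_n-\lambda_ng_n+e_n, \tag{3.1}$$

*where $r_n\in\mathcal K$ and $g_n\in\mathcal H$. Suppose that for each bounded $B\subset C$ there is a nonnegative sequence $(\delta_n)\in\ell^2$ such that, for all $z\in B$ and all $n$,*

$$\langle r_n,Ax_n-Az\rangle\ge\|r_n\|^2-\delta_n\|r_n\|,\qquad \langle g_n,y_n-z\rangle\ge\|g_n\|^2-\delta_n\|g_n\|. \tag{3.2}$$

*Then $(x_n)$ is almost Fejér monotone with respect to $C$, and $(r_n),(g_n)\in\ell^2$. In particular, $y_n-x_n\to0$ and $x_{n+1}-x_n\to0$.*

*Proof.* Write $e_n=a_n+b_{n+1}-b_n$ as in Definition 2.2. Choose $\mu>0$ such that $\gamma_n(2-\gamma_n\|A\|^2)\ge2\mu$ and $\lambda_n(2-\lambda_n)\ge2\mu$ for all $n$. For $z\in B$, set

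$$z_n=z+b_n,\qquad \eta_n=\delta_n+(1+\|A\|)\|b_n\|.$$

Then $(\eta_n)\in\ell^2$, and (3.2) remains true with $z_n,\eta_n$ in place of $z,\delta_n$. Expanding the squares, we obtain

$$\begin{aligned}
\|y_n-z_n\|^2&\le\|x_n-z_n\|^2-2\mu\|r_n\|^2+2\gamma_n\eta_n\|r_n\|,\\
\|y_n-\lambda_ng_n-z_n\|^2&\le\|y_n-z_n\|^2-2\mu\|g_n\|^2+2\lambda_n\eta_n\|g_n\|.
\end{aligned}$$

Now $y_n-\lambda_ng_n-z_n=x_{n+1}-z_{n+1}-a_n$. With $M=\sup_n(\gamma_n^2+\lambda_n^2)/\mu$, it follows that

$$\|x_{n+1}-z_{n+1}-a_n\|^2\le\|x_n-z_n\|^2-\mu(\|r_n\|^2+\|g_n\|^2)+M\eta_n^2. \tag{3.3}$$

Thus $t_n=\|x_n-z_n\|$ satisfies $t_{n+1}\le(t_n^2+M\eta_n^2)^{1/2}+\|a_n\|$. By induction and the triangle inequality in $\mathbb R^2$,

$$t_n\le t_m+\sum_{k=m}^{n-1}\|a_k\|+\Big(M\sum_{k=m}^{n-1}\eta_k^2\Big)^{1/2},\qquad n\ge m.$$

Hence Definition 2.4 holds with

$$\rho_m=2\sup_{k\ge m}\|b_k\|+\sum_{k\ge m}\|a_k\|+\Big(M\sum_{k\ge m}\eta_k^2\Big)^{1/2}. \tag{3.4}$$

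Finally, the left side of (3.3) is at least $t_{n+1}^2-2t_{n+1}\|a_n\|$, and $(t_n)$ is bounded. Summing (3.3) shows that $(r_n),(g_n)\in\ell^2$. $\square$

We prove convergence for an algorithm somewhat more general than (1.4):

$$y_n=x_n+\gamma_nA^*(T_{j_n}-I)(Ax_n+c_n),\qquad x_{n+1}=y_n+\lambda_n(U_{i_n}y_n-y_n)+e_n. \tag{3.5}$$

Here $(i_n)$ and $(j_n)$ are almost cyclic: for some $L$, any $L$ consecutive terms of either sequence include all of $1,\dots,p$. Algorithm (1.4) is the case $i_n=j_n=[n]$, $\gamma_n=\gamma$, $\lambda_n=1$.

**Theorem 3.2.** *Assume (H), and let $(c_n)\in\ell^2$ and $(e_n)\in\mathcal E$. Then every sequence $(x_n)$ satisfying (3.5) converges weakly to a point $x^*\in\Omega$, and $P_\Omega x_n\to x^*$.*

*Proof.* Put $r_n=(I-T_{j_n})(Ax_n+c_n)$ and $g_n=(I-U_{i_n})y_n$. By (2.2), the inequalities (3.2) hold for all $z\in\Omega$ with $\delta_n=\|c_n\|$. So Lemma 3.1 applies with $C=\Omega$.

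Let $x_{n_k}\rightharpoonup\bar x$ and fix an index $i$. Choose $m_k\in[n_k,n_k+L)$ with $i_{m_k}=i$. Since $x_{n+1}-x_n\to0$ and $y_n-x_n\to0$, we have $y_{m_k}\rightharpoonup\bar x$. Also $(I-U_i)y_{m_k}=g_{m_k}\to0$, so $\bar x\in\operatorname{Fix}(U_i)$.

Similarly, fix $j$ and choose $m_k\in[n_k,n_k+L)$ with $j_{m_k}=j$. Then $Ax_{m_k}+c_{m_k}\rightharpoonup A\bar x$ and $r_{m_k}\to0$, so $A\bar x\in\operatorname{Fix}(T_j)$. Hence $\omega_w(x_n)\subset\Omega$, and Lemma 2.5 completes the proof. $\square$

**Remark 3.3.** With zero errors, Theorem 3.2 contains [22, Theorem 3.3] and, for $A=I$, also [22, Theorem 3.2]. The errors in Theorem 3.2 may depend on the iterates.

Norm convergence is preserved as well if all the operators are firmly nonexpansive; for summable errors, see [4]. Indeed, suppose that (1.3) converges in norm from every initial point, and let $(x_n)$ satisfy (1.4) and (1.5). For $m$ with $[m]=1$, let $(\tilde x_n)_{n\ge m}$ be the exact orbit with $\tilde x_m=x_m$. The differences of the two orbits and of their residuals satisfy (3.1) and (3.2) for $n\ge m$, with $z=0$ and $\delta_n=\|c_n\|$. So $\|x_n-\tilde x_n\|\le\rho_m$, with $\rho_m$ given by (3.4), and $(x_n)$ is a Cauchy sequence.

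We turn to necessity. The idea is that errors outside $\mathcal E$ accumulate along a slowly turning direction, which a cutter can follow.

**Lemma 3.4.** *Let $\dim\mathcal H\ge2$, and let $(e_n)\notin\mathcal E$ have bounded partial sums. Then there are unit vectors $(w_n)_{n\ge0}$ and a constant $D>0$ such that, with $S_n=\sum_{k=1}^n\langle e_k,w_k\rangle$,*

$$\sum_{n\ge1}\|w_n-w_{n-1}\|^2\le1,\qquad S_n\to\infty,\qquad S_n-S_m\ge-D\quad(n\ge m\ge0).$$

*Proof.* By (2.1), there is a unit vector $v$ with $(\Pi_ve_n)\notin\mathcal E$. Let $N\ge1$ and $0<\delta\le1/2$. Apply Proposition 2.3 to $(\Pi_ve_n)$ with its first $N$ terms replaced by zero, and project the resulting test sequence onto $v^\perp$. This gives a finitely supported sequence $u$ in $v^\perp$ with

$$\|u\|_*\le\delta,\qquad\sum_{n>N}\langle e_n,u_n\rangle\ge1.$$

Put $t_n=1-(1-\|u_n\|^2)^{1/2}$, choose $\sigma\in\{-1,1\}$ with $\sigma\sum_{n>N}t_n\langle e_n,v\rangle\le0$, and set $h_n=u_n-\sigma t_nv$. Then

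$$\|\sigma v+h_n\|=1,\qquad\sum_{n>N}\langle e_n,h_n\rangle\ge1,\qquad\|h\|_*\le2\delta.$$

The last bound holds because $t\mapsto1-\sqrt{1-t^2}$ is 1-Lipschitz on $[0,1/2]$ and vanishes at $0$.

Let $J\subset(N,\infty)$ be a shortest interval of integers with $\sum_{n\in J}\langle e_n,h_n\rangle\ge1$. By minimality, the sum over any proper initial segment of $J$ lies in $[0,1)$. Redefine $h$ to be zero outside $J$. This creates at most two jumps, each of norm at most $2\delta$, so now

$$\sum_n\|h_n-h_{n-1}\|^2\le12\delta^2.$$

Carry out this construction successively with $\delta=2^{-k-1}$, $k=1,2,\dots$, each time taking $N$ larger than every element of the preceding interval. We obtain intervals $J_k$, signs $\sigma_k$ and sequences $h^k$. Some sign $\sigma$ occurs infinitely often. Retain only the indices $k$ with $\sigma_k=\sigma$, and put

$$w_n=\sigma v+\sum_k h_n^k.$$

The intervals are disjoint and nonadjacent. Hence the $w_n$ are unit vectors and

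$$\sum_n\|w_n-w_{n-1}\|^2\le12\sum_{k\ge1}4^{-k-1}=1.$$

The number $S_n$ is a sum of three terms. The first is $\sigma\sum_{k\le n}\langle e_k,v\rangle$, which is bounded. The second is the contribution of the retained intervals contained in $[1,n]$, which is nondecreasing and tends to infinity. The third is the contribution of at most one unfinished interval, which lies in $[0,1)$. Both assertions about $S_n$ follow. $\square$

**Lemma 3.5.** *Under the assumptions of Lemma 3.4, let $x_1\in\mathcal H$. There is a $C^\infty$ cutter $U$, with exactly one fixed point and with $I-U$ demiclosed at zero, such that the iteration $x_{n+1}=Ux_n+e_n$ satisfies $\|x_n\|\to\infty$.*

*Proof.* Take $w_n,S_n,D$ from Lemma 3.4. Conjugating $U$ by a translation, we may assume that $x_1=5Dw_0$. We construct the orbit first and the operator afterwards. For numbers $\theta_n\in(1-2^{-n-2},1)$, define

$$R_n=\langle x_n,w_{n-1}\rangle,\qquad\hat x_n=\theta_nR_nw_{n-1},\qquad x_{n+1}=\hat x_n+e_n.$$

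With $\mu_n=\theta_n\langle w_{n-1},w_n\rangle\in(0,1)$, we have

$$R_{n+1}=\mu_nR_n+S_n-S_{n-1}.$$

Since $1-\mu_n\le2^{-n-2}+\frac12\|w_n-w_{n-1}\|^2$, we have $\sum_n(1-\mu_n)\le3/4$. Therefore the numbers $\pi_0=1$, $\pi_n=(\mu_1\cdots\mu_n)^{-1}$ increase and do not exceed $4$. Solving the recursion and summing by parts gives

$$\begin{aligned}
\pi_nR_{n+1}&=5D+\sum_{k=1}^n\pi_k(S_k-S_{k-1})\\
&=5D+S_n+\sum_{k=1}^n(\pi_k-\pi_{k-1})(S_n-S_{k-1})\ \ge\ 2D+S_n.
\end{aligned}$$

Thus $R_n>0$ for all $n$ and $\|x_n\|\ge R_n\to\infty$, for every choice of the $\theta_n$. Since $R_n\neq0$, different values of $\theta_n$ give different points $x_{n+1}$. We may therefore choose the $\theta_n$ successively so that all the $x_n$ are distinct.

Observe that

$$\|x_n\|^2-\|2\hat x_n-x_n\|^2=4\theta_n(1-\theta_n)R_n^2>0.$$

So there are pairwise disjoint closed balls $B_n$, centred at $x_n$ and with radii in $(0,1]$, such that $\inf_{x\in B_n}\|x\|>\|2\hat x_n-x_n\|$. Every bounded set meets only finitely many of them. Let $\psi_n:\mathcal H\to[0,1]$ be a smooth radial bump supported in $B_n$ with $\psi_n(x_n)=1$, and define

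$$Ux=\frac12\Big(x+\sum_n\psi_n(x)(2\hat x_n-x_n)\Big).$$

Then $U$ is $C^\infty$ and $Ux_n=\hat x_n$. On each bounded set there is a constant $\tau<1$ such that

$$\|2Ux-x\|\le\tau\|x\|,\qquad\text{and hence}\qquad\|x-Ux\|\ge\frac{1-\tau}2\|x\|.$$

These inequalities show that $\operatorname{Fix}(U)=\{0\}$. The first implies (2.2) for $z=0$. The second implies demiclosedness, because weakly convergent sequences are bounded. $\square$

**Theorem 3.6.** *Let $\dim\mathcal H\ge2$. Fix $A\ne0$, $p\ge1$, $\gamma\in(0,2/\|A\|^2)$, $x_1\in\mathcal H$, and sequences $(c_n)$ in $\mathcal K$ and $(e_n)$ in $\mathcal H$. The following are equivalent:*

*(i) $(c_n)\in\ell^2$ and $(e_n)\in\mathcal E$;*

*(ii) for all operators satisfying (H), the sequence (1.4) converges weakly to a point of $\Omega$;*

*(iii) for all continuous operators satisfying (H), the sequence (1.4) is bounded.*

*Proof.* Theorem 3.2 shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii).

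Taking all operators equal to the identity shows that $(e_n)$ has bounded partial sums. If $(e_n)\notin\mathcal E$, then the choice $T_j=I$ and $U_i=U$, with $U$ from Lemma 3.5, contradicts (iii). So $(e_n)\in\mathcal E\subset\ell^2$.

It remains to prove that $(c_n)\in\ell^2$. For a vector $q$ of norm $0$ or $1$ in either space, put

$$H_qx=\tfrac12(x+\|x\|q),\qquad\phi_q(x)=\|x\|-\langle x,q\rangle\ge0.$$

The operator $H_q$ is firmly nonexpansive and fixes $0$. If $\|q\|=1$, then

$$\langle H_qx-x,q\rangle=\tfrac12\phi_q(x),\qquad\|\Pi_qx\|^2\le2\|x\|\phi_q(x). \tag{3.6}$$

Let $v\in\mathcal H$ be any unit vector. Set $q=Av/\|Av\|$ if $Av\neq0$, and $q=0$ otherwise. Run (1.4) with $U_i=H_v$ and $T_j=H_q$. These operators satisfy (H), so $(x_n)$ is bounded. Write $k_n=Ax_n+c_n$ and $y_n=x_n+\gamma A^*(H_qk_n-k_n)$. Then

$$\langle x_{n+1}-x_n-e_n,v\rangle=\frac\gamma2\|Av\|\phi_q(k_n)+\frac12\phi_v(y_n).$$

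The left side has bounded partial sums, so

$$\sum_n\big(\|Av\|\phi_q(k_n)+\phi_v(y_n)\big)<\infty. \tag{3.7}$$

Moreover, $\|y_n\|=\langle x_{n+1}-e_n,v\rangle+\frac12\phi_v(y_n)$ is bounded. By (3.6), $(\Pi_vy_n)\in\ell^2$. Since $\Pi_vx_{n+1}=\frac12\Pi_vy_n+\Pi_ve_n$, we conclude that

$$(\Pi_vy_n)\in\ell^2,\qquad(\Pi_vx_n)\in\ell^2. \tag{3.8}$$

Suppose that $Av\ne0$. The function $\phi_q$ is Lipschitz and $(Ax_n)$ is bounded, so (3.7) shows that $(\phi_q(c_n))$ is bounded. The same argument for $-v$ shows that $(\phi_{-q}(c_n))$ is bounded. As $\phi_q+\phi_{-q}=2\|\cdot\|$, the sequences $(c_n)$ and $(k_n)$ are bounded. Now (3.6) and (3.7) give $(\Pi_qk_n)\in\ell^2$. Since $\Pi_qAx_n=\Pi_qA\Pi_vx_n$, it follows from (3.8) that

$$(\Pi_qc_n)\in\ell^2\quad\text{for every unit vector $q$ in the range of $A$}. \tag{3.9}$$

If the range has dimension at least two, then (2.1) and (3.9) give $(c_n)\in\ell^2$.

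Otherwise $A$ has rank one, and there is a unit vector $v\in\ker A$. For this $v$ we have $T_j=I/2$, and the vector

$$y_n-x_n=-\frac\gamma2A^*(A\Pi_vx_n+c_n)$$

is orthogonal to $v$. So (3.8) gives $(A^*c_n)\in\ell^2$. Thus $(\langle c_n,q\rangle)\in\ell^2$ for a unit vector $q$ spanning the range of $A$. Together with (3.9), this proves that $(c_n)\in\ell^2$. $\square$

**Remark 3.7.** Errors in the values of $T_j$ or $A^*$ add a further term $d_n$ inside the square bracket in (1.4). The sequence $(x_n+d_n)$ then satisfies (1.4) with errors $c_n-Ad_n$ and $e_n+d_{n+1}$. So if $d_n\to0$, Theorem 3.6 remains valid with (i) replaced by $(c_n-Ad_n)\in\ell^2$ and $(e_n+d_{n+1})\in\mathcal E$.

Next we evaluate the criterion for three kinds of errors.

**Proposition 3.8.** *Let $(\varepsilon_n)$ be positive and nonincreasing, and let $v_n\in\mathcal H$ be unit vectors.*

*(a) If $(v_n)$ has bounded partial sums, then $(\varepsilon_nv_n)\in\mathcal E$ if and only if $\sum_n\varepsilon_n^2<\infty$.*

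*(b) Let $\xi_n$ be independent uniformly distributed signs. Then $(\xi_n\varepsilon_nv_n)\in\mathcal E$ with probability one if $\sum_n\varepsilon_n^{4/3}<\infty$, and with probability zero otherwise.*

*(c) If $(v_n)$ is orthonormal, then $(\varepsilon_nv_n)\in\mathcal E$ if and only if $\sum_n\varepsilon_n^{4/3}<\infty$.*

*Proof.* (a) Necessity follows from $\mathcal E\subset\ell^2$. For sufficiency, put $V_n=\sum_{k<n}v_k$, and take $b_n=\varepsilon_nV_n$ and $a_n=(\varepsilon_n-\varepsilon_{n+1})V_{n+1}$.

(b) By scaling, assume that $\varepsilon_1<1$. Put $e_n=\xi_n\varepsilon_nv_n$ and $s_n=\sum_{k<n}e_k$. Starting from $n_1=1$, define

$$\theta_k=\varepsilon_{n_k}^{2/3},\qquad L_k=\lceil1/\theta_k\rceil,\qquad n_{k+1}=n_k+L_k,\qquad J_k=[n_k,n_{k+1})\cap\mathbb N.$$

Then $L_k\ge2$ and $1\le L_k\theta_k\le2$, and

$$2\theta_{k+1}-\theta_k\le\frac{\theta_{k+1}^2}{\theta_k}\le\sum_{n\in J_k}\varepsilon_n^{4/3}\le2\theta_k.$$

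Hence $\sum_n\varepsilon_n^{4/3}$ and $\sum_k\theta_k$ converge or diverge together. For any sum $Z$ of consecutive $e_n$ with indices in $J_k$, expanding the powers gives

$$\mathbb E\|Z\|^2\le L_k\theta_k^3\le2\theta_k^2,\qquad\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2\le12\theta_k^4. \tag{3.10}$$

Suppose that $\sum_k\theta_k<\infty$. Set $b_n=s_n-s_{n_k}$ for $n\in J_k$, and $a_n=e_n-b_{n+1}+b_n$. On $J_k$ the term $a_n$ vanishes except at the last index, where it equals $s_{n_{k+1}}-s_{n_k}$. By (3.10),

$$\mathbb E\sum_n\|a_n\|\le\sqrt2\sum_k\theta_k,\qquad\mathbb E\sum_n\|b_n\|^2\le4\sum_k\theta_k.$$

So $(e_n)\in\mathcal E$ almost surely.

Suppose now that $\sum_k\theta_k=\infty$, and let $G=\{k:\theta_{k+1}\ge\theta_k/2\}$. For $k\notin G$ we have $\theta_k\le2(\theta_k-\theta_{k+1})$, so $\sum_{k\in G}\theta_k=\infty$. Consider the independent random variables

$$Y_k=L_k^{-2}\sum_{m,n\in J_k}\|s_n-s_m\|^2.$$

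Since $\sum_{m,n\in J_k}|m-n|=L_k(L_k^2-1)/3\ge L_k^3/4$, we have

$$\mathbb EY_k\ge L_k\theta_{k+1}^3/4\ge\theta_k^2/32,\qquad k\in G.$$

Also $\mathbb EY_k^2\le12\theta_k^4$, by (3.10) and Jensen's inequality. The Paley–Zygmund inequality $\mathbb P(Y\ge\frac12\mathbb EY)\ge(\mathbb EY)^2/(4\mathbb EY^2)$ shows that the probabilities $\mathbb P(Y_k\ge\theta_k^2/64)$, $k\in G$, are bounded away from zero. By Kolmogorov's three-series theorem,

$$\sum_{k:\,Y_k\ge\theta_k^2/64}\theta_k=\infty\quad\text{almost surely}. \tag{3.11}$$

On the other hand, suppose that a realization has a decomposition as in Definition 2.2. Put $\alpha_k=\sum_{n\in J_k}\|a_n\|$ and $\beta_k=\sum_{n\in J_k}\|b_n\|^2$. For $m,n\in J_k$ we have $\|s_n-s_m\|\le\alpha_k+\|b_m\|+\|b_n\|$. Minkowski's inequality then gives

$$\sqrt{Y_k}\le\alpha_k+2\sqrt{\beta_k\theta_k}\le\alpha_k+16\beta_k+\theta_k/16.$$

Every index in the sum (3.11) therefore satisfies $\theta_k\le16\alpha_k+256\beta_k$, and that sum is finite. Such realizations form a null set.

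(c) Any change of signs of an orthonormal sequence is effected by an orthogonal operator on $\mathcal H$. So membership in $\mathcal E$ does not depend on the signs, and (b) applies. $\square$

**Remark 3.9.** Theorem 3.6 and Proposition 3.8 give the exponents listed in the Introduction; for a fixed direction, note that members of $\mathcal E$ have convergent partial sums. In (b), a single event of probability one serves all problems at once. This is a stronger requirement than almost sure convergence for each fixed problem, the notion usual in stochastic quasi-Fejér theory [13].

None of the three exponents can be lowered even for firmly nonexpansive operators. Take $T_j=I$ and $x_1=0$.

- For $e_n=n^{-\alpha}v$ with $v$ a unit vector and $0<\alpha\le1$, the choice $U_i=I$ gives an unbounded orbit.
- For $e_n=(-1)^nn^{-\alpha}v$ with $0<\alpha\le1/2$, take $U_i=H_w$ with a unit vector $w\perp v$. If the orbit were bounded, the argument for (3.7), together with (3.6), would give $(\Pi_wx_n)\in\ell^2$. This is impossible, since $e_n=\Pi_wx_{n+1}-\frac12\Pi_wx_n$.
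- For $e_n=n^{-\alpha}v_n$ with $(v_n)$ an orthonormal basis and $0<\alpha<3/4$, let every $U_i$ be the linear operator $U$ with $Uv_k=(v_k+v_{k+2})/2$. The coordinates of $U^{n-k}v_k$ form a probability distribution with mean $n$ and variance $n-k$. By Chebyshev's inequality, at least $3/4$ of its mass lies on the indices $j$ with $|j-n|<2\sqrt n$, of which there are at most $5\sqrt n$. Since $x_{n+1}=\sum_{k\le n}k^{-\alpha}U^{n-k}v_k$, the Cauchy–Schwarz inequality gives $\|x_{n+1}\|\ge\frac{3}{4\sqrt5}\,n^{3/4-\alpha}\to\infty$.

For general error sequences, however, we prove the necessity of $(e_n)\in\mathcal E$ only for the class of cutters. We do not claim it for firmly nonexpansive operators or for projections.

We conclude with the MSSFP. Suppose that at step $n$ only nonempty closed convex approximations $C^n$ of $C_{[n]}$ and $Q^n$ of $Q_{[n]}$ are available. For $0<\gamma<2/\|A\|^2$, consider

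$$x_{n+1}=P_{C^n}\big[x_n+\gamma A^*(P_{Q^n}-I)Ax_n\big]+e_n. \tag{3.12}$$

We measure the accuracy by

$$\Delta_R(C,C')=\sup_{\|x\|\le R}|d(x,C)-d(x,C')|.$$

This quantity is bounded above by the Hausdorff distance, and also by $\sup_{\|x\|\le R}\|P_Cx-P_{C'}x\|$.

**Corollary 3.10.** *Suppose that (1.1) has a solution, that $(e_n)\in\mathcal E$, and that for every $R>0$,*

$$\sum_n\big(\Delta_R(C^n,C_{[n]})+\Delta_R(Q^n,Q_{[n]})\big)^2<\infty.$$

*Then the sequence (3.12) converges weakly to a solution of (1.1).*

*Proof.* Let $\Omega$ be the solution set. Put $r_n=(I-P_{Q^n})Ax_n$, $y_n=x_n-\gamma A^*r_n$ and $g_n=(I-P_{C^n})y_n$. For $z\in\Omega$, apply (2.2) to $P_{C^n}$ and its fixed point $P_{C^n}z$. This gives

$$\langle g_n,y_n-z\rangle\ge\|g_n\|^2-d(z,C^n)\|g_n\|.$$

In the same way,

$$\langle r_n,Ax_n-Az\rangle\ge\|r_n\|^2-d(Az,Q^n)\|r_n\|.$$

If $\|z\|,\|Az\|\le R$, then (3.2) holds with $\delta_n=\Delta_R(C^n,C_{[n]})+\Delta_R(Q^n,Q_{[n]})$. So Lemma 3.1 applies.

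The sequences $(x_n)$ and $(y_n)$ are therefore bounded, and $r_n,g_n\to0$. Hence $d(y_n,C_{[n]})\to0$ and $d(Ax_n,Q_{[n]})\to0$. Since $y_n-x_n\to0$ and $x_{n+1}-x_n\to0$, we get $d(x_n,C_i)\to0$ and $d(Ax_n,Q_i)\to0$ for every $i$. These distance functions are weakly lower semicontinuous, so $\omega_w(x_n)\subset\Omega$. Now apply Lemma 2.5. $\square$

**Remark 3.11.** The square summability in Corollary 3.10 is sharp, already in the plane and with $e_n=0$. Let $(\delta_n)\notin\ell^2$ be nonnegative. Replacing $\delta_n$ by $\min\{\delta_n,1\}$, we may assume that $\delta_n\le1$. Take $A=I$, $\gamma\in(0,2)$ and $C_i=Q_j=C^n=[0,1]\times\{0\}$, and start on this segment.

If $x_n=(t,0)$ and $Q^n$ is the segment from $(0,0)$ to $(1,\delta_n)$, then (3.12) multiplies $t$ by

$$1-\frac{\gamma\delta_n^2}{1+\delta_n^2}\in(0,1].$$

If $Q^n$ is instead the segment from $(1,0)$ to $(0,\delta_n)$, it multiplies $1-t$ by the same factor. Both segments are within Hausdorff distance $\delta_n$ of $Q_{[n]}$, and every infinite tail product of the factors is zero. Alternating the two choices over sufficiently long stretches makes both $(0,0)$ and $(1,0)$ cluster points of $(x_n)$.
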